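# Uniqueness of pure Nash equilibria of the pay-as-bid auction with asymmetric regular costs and random inelastic demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\ge2$ firms with different strictly convex costs that bid supply functions in a pay-as-bid auction with a price cap. Demand is price-inelastic and random, with a smooth positive density on a bounded interval starting at zero, and every firm produces in the competitive dispatch of peak demand. Our main result is that there is at most one pure equilibrium outcome, with no condition on the hazard rate of demand, provided that costs are regular. This means that marginal costs are all concave, or are all convex and agree at zero. Arbitrary asymmetric quadratic costs are included. Comparable results were known for symmetric bidders. We also give explicit sufficient conditions for existence, and for uniqueness among mixed equilibria. When our uniqueness conditions hold and the equilibrium exists, it is the only possible limit of pure equilibria in $K$-Lipschitz supply functions as $K\to\infty$. Its dispatch is efficient only for symmetric firms.

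## 1. Introduction

Balancing markets for electricity and many treasury auctions pay every accepted unit its own bid. Participants differ in size and costs, and they bid before the traded volume is known. The natural model is that of supply function equilibria (Klemperer and Meyer, 1989; Green and Newbery, 1992). Under uniform pricing such equilibria are often not unique, so it matters whether the pay-as-bid rule gives a single prediction.

For symmetric bidders it does. Holmberg (2009) derives the equilibrium in closed form and proves existence when demand has a decreasing hazard rate. Pycia and Woodward (2021) prove uniqueness of the pure equilibrium without a hazard rate condition and represent bids as averages of marginal values. Anderson et al. (2013) give general optimality conditions, show that pure equilibria often fail to exist, and construct mixed ones (see also Genc, 2009).

Asymmetric firms are the subject of Vanelli et al. (2023), who take demand to be known and obtain equilibria by allowing only $K$-Lipschitz supply functions. They leave open uniqueness, uncertainty and the limit $K\to\infty$, and they suggest that a partial form of supermodularity may lead to uniqueness. For known affine demand and quadratic costs, Vanelli et al. (2025) prove uniqueness and show that the limit is competitive and efficient.

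We address these questions for random, price-inelastic demand. We show that every pure equilibrium solves one boundary value problem, without assuming that strategies are continuous or that the same firms are active at all prices. For regular costs, at most one solution can be an equilibrium, however the hazard rate rises and falls. To our knowledge, this is the first uniqueness theorem for asymmetric firms that does not restrict the shape of the demand distribution. Rising hazard rates are the difficult case, because they can destroy the single-crossing property between a firm's units and its bids. They cannot be avoided when demand is bounded and always served.

Our methods have several precedents. The second-order condition that we use is of the type found by Anderson et al. (2013). Shooting from the extreme bid comes from first-price auctions (Lebrun, 1999; Maskin and Riley, 2003), and sliding one solution against another is an idea of Lebrun (2006). Our treatment of ties follows the endogenous sharing rules of Simon and Zame (1990). What is new is a comparison of equilibria that does not assume single crossing.

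Section 2 introduces the game and the boundary value problem. Section 3 states the main result and the existence theorem. Section 3.1 treats the $K$-Lipschitz games and gives examples, and Section 3.2 discusses monotonicity. Section 4 concludes. All proofs are in the appendices.

## 2. Model

We write $[z]_+=\max\{z,0\}$, and $f(p-)$ for a left limit. Vectors are ordered componentwise.

### 2.1 Problem setting

The following assumptions hold throughout.

- There are $n\ge2$ firms and a price cap $\hat p$. Firm $i$ has a cost $C_i\in\mathcal C^2(\mathbb R_+)$ with $C_i(0)=0$, $C_i'(0)\ge0$, $C_i''>0$, and $C_i'(q)>\hat p$ for large $q$.
- Demand $N$ does not depend on the price up to the cap. It takes values in $[0,\bar N]$, with $\bar N<\infty$. Its density $g$ is bounded, positive and $\mathcal C^1$ on $[0,\bar N)$. We put $G(x)=\mathbb P(N>x)$, and $h=g/G$ is the *hazard rate*.

The *competitive supply* $S_i^c(p)$ is $(C_i')^{-1}(p)$ for $p\ge C_i'(0)$ and zero otherwise. With $X^c=\sum_iS_i^c$, define the competitive peak by
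$$\bar x=\min\{\bar N,X^c(\hat p)\},\qquad X^c(\bar p)=\bar x,\qquad \bar q_i=S_i^c(\bar p).$$
We assume that $\bar q_i>0$ for all $i$. If $\bar x<\bar N$, then $\bar p=\hat p$.

A strategy is a non-decreasing right-continuous function $S_i:[0,\hat p]\to\mathbb R_+$, with the convention $S_i(0-)=0$. The set of strategies is $\overline{\mathcal F}$. It contains the two spaces of Vanelli et al. (2023): the set $\mathcal F$ of continuous strategies vanishing at $0$, and its subset $\mathcal A_K$ of $K$-Lipschitz ones. For a configuration $\mathbf S$, let
$$X=\sum_jS_j,\qquad Y_i=X-S_i,\qquad b_i(s)=\min\{p:S_i(p)\ge s\}.$$
Thus $Y_i$ is the supply of the rivals of firm $i$, and $b_i(s)$ is its bid for unit $s\in(0,S_i(\hat p)]$.

When demand is $x$, the marginal price is $P(x)=\min\{p:X(p)\ge x\}$, or $\hat p$ if this set is empty. A *dispatch* is a vector $\mathbf q$ of non-decreasing functions on $[0,\bar N]$ such that
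$$\sum_iq_i(x)=\min\{x,X(\hat p)\},\qquad S_i(P(x)-)\le q_i(x)\le S_i(P(x)).$$
Each $q_i$ is then $1$-Lipschitz. A *tie-breaking rule*, such as pro rata or fixed priority, measurably selects a dispatch for each configuration.

### 2.2 Pay-as-bid auction game

Firms bid before $N$ is drawn, and their utilities are
$$u_i=\mathbb E\int_0^{q_i(N)}\big(b_i(s)-C_i'(s)\big)\,ds .$$
Unless otherwise stated, *equilibrium* means pure Nash equilibrium with strategy space $\overline{\mathcal F}$, under an arbitrary tie-breaking rule.

Given a price $P$ and quantities $\mathbf q$, the *markups* are $m_i=P-C_i'(q_i)$. If at least two are positive, there is a unique $M=M(\mathbf m)>0$ such that
$$\sum_it_i=1,\qquad\text{where}\quad t_i=1-\frac{M}{\max\{m_i,M\}}. \tag{1}$$
Indeed, the sum falls continuously from at least $2$ to $0$ as $M$ grows, and it falls strictly while it is positive. Consider the system
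$$P'(x)=h(x)M,\qquad q_i'(x)=t_i,\qquad P(0)=p_0,\quad \mathbf q(0)=0, \tag{2}$$
with the terminal condition
$$(P(x),\mathbf q(x))\to(\bar p,\bar{\mathbf q})\quad\text{as }x\uparrow\bar x. \tag{3}$$
Its only free parameter is the lowest bid $p_0$.

**Proposition 1.** *In every equilibrium, the marginal price and the dispatch coincide on $(0,\bar x)$ with a solution of (2)–(3). They equal $(\bar p,\bar{\mathbf q})$ for $x\geq\bar x$. The supply functions vanish on $[0,p_0]$ and satisfy $S_i(P(x))=q_i(x)$ for $0<x<\bar x$. Moreover,*
$$\frac{h'(x)}{h(x)}\le\frac{C_i''(q_i(x))}{P(x)-C_i'(q_i(x))}\qquad\text{if }x<\bar x\text{ and }q_i(x)>0. \tag{4}$$
*The set of equilibria does not depend on the tie-breaking rule.*

*Proof.* See Appendix B. ∎

*Remark.* Offers beyond $\bar q_i$ are never accepted, and in general they are not determined. We therefore identify equilibria whose supply functions agree on $[0,\bar p)$. They have the same prices, dispatch and payments at every demand level.

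## 3. Main result

We call the costs *regular* if one of the following holds:

- **(R1)** every marginal cost $C_i'$ is concave;
- **(R2)** every marginal cost $C_i'$ is convex, and $C_1'(0)=\dots=C_n'(0)$.

Condition (R1) covers all costs $a_iq+c_iq^2$. Condition (R2) allows marginal costs that rise steeply near firm-specific capacities.

**Theorem 2.** *If the costs are regular, the pay-as-bid auction game has at most one equilibrium, for every demand distribution allowed in Section 2.1. The same holds without regularity of the costs if $[h'/h]_+$ is non-decreasing on $[0,\bar x)$, as it is for uniform demand.*

*Proof.* See Appendix C. ∎

By Proposition 1, an equilibrium is determined by its lowest bid. The proof shows that a gap between the lowest bids of two equilibria could never close, whereas (3) requires both to end at the price $\bar p$.

*Remark 1.* Under (R2), we shift the more expensive equilibrium down in price and look at the first point where some firm faces the same rival supply in both. To exclude this contact, we need single crossing on a segment that joins the two equilibrium curves. Inequality (4) provides it only on the curves themselves. However, convexity of the marginal cost carries (4) back from later points of the expensive equilibrium to the whole segment. The equilibrium thus supplies the property that one would otherwise have to assume of the distribution.

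Existence does need a condition, as Example 2 below shows. The following one allows increasing hazard rates.

**Theorem 3.** *The costs need not be regular in (i) and (ii).*

*(i) There is exactly one equilibrium if, for all $i$,*
$$\frac{h'(s+y)}{h(s+y)}\le\frac{C_i''(s)}{\bar p-C_i'(s)}\qquad\text{for }0\le s<\bar q_i,\quad 0\le y\le\bar x-\bar q_i. \tag{5}$$

*(ii) Suppose that $\bar x<\bar N$, and let $\Lambda=\max_{[0,\bar x]}h+\max_{[0,\bar x]}g'/g$. If, for all $i$,*
$$C_i''(s)>\Lambda\,\big(\hat p-C_i'(s)\big)\qquad\text{for }0\le s\le\bar q_i, \tag{6}$$
*then (5) holds, and there is no other equilibrium even in mixed strategies.*

*Proof.* See Appendix D. ∎

Under (R1), the right side of (5) is at least $1/(\bar q_i-s)$. For uniform demand, the left side is $1/(\bar N-s-y)$, which is no larger. Hence *firms with arbitrary quadratic costs facing uniform demand have exactly one equilibrium.*

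Condition (6) says that firms are small relative to the uncertainty. Splitting each firm into $k$ firms with costs $C_i(kq)/k$ preserves $\bar x$ and $\Lambda$, and multiplies second derivatives by $k$. So every market with $\bar x<\bar N$ satisfies (6) after enough splitting.

### 3.1 Examples and discussion on the Lipschitz strategy spaces

In an *$\varepsilon$-equilibrium*, no firm can gain more than $\varepsilon$ by deviating. An *asymptotic equilibrium* is a sequence of pure $\varepsilon_k$-equilibria of the games with strategy spaces $\mathcal A_{K_k}$, where $K_k\to\infty$ and $\varepsilon_k\to0$. Exact equilibria are allowed.

**Theorem 4.**

*(i) An asymptotic equilibrium exists if and only if the game with strategy space $\overline{\mathcal F}$ has an equilibrium.*

*(ii) Under the hypotheses of Theorem 2 or Theorem 3, every asymptotic equilibrium converges to the unique equilibrium, locally uniformly on $[0,\bar p)$. The dispatch and the utilities also converge.*

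*(iii) Under the hypotheses of Theorem 3(ii), choose any mixed equilibrium of the $\mathcal A_K$ game for each $K$. Such equilibria exist. As $K\to\infty$, their supply functions converge in probability, in the uniform norm, to the unique equilibrium.*

*Proof.* See Appendix E. ∎

This limit differs from the competitive limit obtained for known demand. For $0<x<\bar x$, let $p^c(x)$ solve $X^c(p)=x$, and let $r(x)=P(x)-M(\mathbf m(x))$. For $x\ge\bar x$, put $p^c(x)=r(x)=\bar p$.

**Corollary 5.** *In every equilibrium, for $0<x<\bar x$,*
$$P(x)=\mathbb E[r(N)\mid N>x]\ \ge\ \mathbb E[p^c(N)\mid N>x]\ >\ p^c(x). \tag{7}$$
*The dispatch minimizes production cost at every demand level if and only if all marginal costs coincide on $[0,\bar x/n]$.*

*Proof.* See Appendix E. ∎

*Example 1.* Take the four firms of Vanelli et al. (2023), with $C_i(q)=c_iq^2$, $\mathbf c=(\frac14,\frac12,1,2)$ and $\hat p=10$. Let $\bar N=100$. Then $\bar x=37.5$, and (6) reads $\Lambda<0.05$.

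For uniform demand, $\Lambda=0.016$. For a normal law with mean $40$ and standard deviation $40$, conditioned on $[0,100]$, we have $\Lambda<0.047$. In both cases all equilibria of the $K$-Lipschitz games, pure or mixed, have the same limit.

In that limit the firms share the first units of demand equally, whereas the efficient shares are $\frac8{15},\frac4{15},\frac2{15},\frac1{15}$. For uniform demand, (7) gives $p_0\ge8.125$, although the first unit has zero marginal cost.

*Example 2.* Keep the same firms, and let the normal law have mean $30$ and standard deviation $5$. Then $h'(0)/h(0)\ge g'(0)/g(0)=1.2$, and (7) would give $p_0>3$. As $x\downarrow0$, inequality (4) for firm 1 requires $1.2\,p_0\le0.5$. So there is no equilibrium. By Theorem 4(i), the $\mathcal A_K$ game has no pure equilibrium for any sufficiently large $K$.

### 3.2 Discussion on monotonicity

Vanelli et al. (2023) observe that their game is not supermodular. In our setting too, the firms' own quantities are the wrong variables to compare. At a given demand they have a fixed sum, so two different dispatches are never ordered.

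The proof of Theorem 2 orders other variables. Under (R1), it orders the markups at equal demand. In the remaining cases, it orders the rival supplies $Y_i$ at shifted prices. Both orders survive changes in the set of active firms, which is where supermodularity fails in the example of Vanelli et al. (2023).

Under (R1) the comparison does not use (4). Together with Lemma A.3, it shows that (2)–(3) has exactly one solution. Whether an equilibrium exists is then a question about this single candidate outcome.

## 4. Conclusion

With random inelastic demand and regular costs, uniqueness of the pure pay-as-bid equilibrium requires neither symmetry nor a hazard rate condition. When it exists, this equilibrium also describes the $K$-Lipschitz auction for large $K$. Its prices exceed competitive prices below the peak.

We do not know whether uniqueness holds when both the costs and the distribution are unrestricted. Our results also do not cover elastic demand. The proof that firms leave no gaps in their bids uses the monotonicity of $r$, which we establish only for inelastic demand.

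## Appendix A. The differential system

Let $m_{(2)}$ denote the second largest markup.

**Lemma A.1.**

1. *$m_{(2)}/2\le M<m_{(2)}$.*
2. *If $\tilde{\mathbf m}\ge\mathbf m$, then $M(\tilde{\mathbf m})\ge M(\mathbf m)$. The inequality is strict if $\tilde m_j>m_j\ge M(\mathbf m)$ for some $j$.*
3. *$M(\mathbf m+\tau\mathbf 1)<M(\mathbf m)+\tau$ for $\tau>0$.*

*Proof.* The sum in (1) is at least $1$ at $m_{(2)}/2$ and less than $1$ at $m_{(2)}$. Each term is non-decreasing in $m_j$, strictly so when $m_j\ge M$. Finally, adding $\tau$ to both $m_j$ and $M$ turns a positive term $(m_j-M)/m_j$ into the smaller $(m_j-M)/(m_j+\tau)$, and leaves zero terms unchanged. ∎

Items 2 and 3 show that $M$ is $1$-Lipschitz in the maximum norm. Hence (2) is locally Lipschitz on the domain where $x<\bar N$ and $m_{(2)}>0$. Its solution is determined by $p_0$ and depends continuously on it. Along a solution, $\sum_iq_i(x)=x$, and we write $r=P-M$. Note that $t_i>0$ exactly when $C_i'(q_i)<r$.

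**Lemma A.2.** *Consider a solution of (2) on $[0,x_e)$.*

1. *The function $r$ is strictly increasing.*
2. *If $q_i(x)>0$, then $m_i(x)\ge M(x)$. The set where $m_i>M$ is dense in $\{q_i>0\}$.*
3. *If $x_e<\bar N$ and $P$ is bounded, it is impossible that exactly one markup has a positive limit at $x_e$.*

*Proof.* For $x'>x$ we have $\mathbf m(x')\le\mathbf m(x)+(P(x')-P(x))\mathbf 1$. So item 1 follows from Lemma A.1.

For item 2, let $x'\le x$ be the first point with $q_i(x')=q_i(x)$. It is a limit of points with $t_i>0$, so $C_i'(q_i(x))\le r(x')\le r(x)$. If $m_i=M$ on an interval, then $q_i$ and $r=C_i'(q_i)$ are constant there, contrary to item 1.

For item 3, suppose that only $m_1$ has a positive limit. Near $x_e$ we have $m_{(2)}=\max_{j\ne1}m_j$, and this tends to $0$. Also,
$$\sum_{j\ne1}t_j=M/m_1\le m_{(2)}/m_1.$$
Thus $m_j'\ge-C_j''t_j\ge-Lm_{(2)}$ for all $j\ne1$ and some constant $L$. Hence $m_{(2)}'\ge-Lm_{(2)}$ almost everywhere, and the positive function $m_{(2)}$ cannot tend to $0$. ∎

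**Lemma A.3.** *Problem (2)–(3) has a solution.*

*Proof.* Let $a<\bar p$ be the second smallest of the numbers $C_i'(0)$. For $p_0\in(a,\bar p]$, consider the maximal solution, defined on $[0,x_e)$. By Lemma A.2, $q_i\le S_i^c(P)$, and so $x\le X^c(P(x))$.

Fix $x$. For $x'\geq x$, the function $G(x')(P(x')-r(x))$ has derivative $g(x')(r(x)-r(x'))\le0$. Therefore
$$P(x')\le P(x)+M(x)/G(x').$$
It follows that $P$ never reaches a level $p_1<\bar p$ if, at some $x$,
$$P(x)+M(x)/G(X^c(p_1))<p_1. \tag{8}$$

Let $\mathcal L$ be the set of $p_0$ with $\sup P<\bar p$, and $\mathcal H$ the set with $\sup P>\bar p$. The set $\mathcal H$ is relatively open and contains $\bar p$.

The set $\mathcal L$ contains all $p_0$ near $a$, since $M(0)<p_0-a$ gives (8) at $x=0$. If $p_0\in\mathcal L$, then $x_e<\bar N$, and maximality forces $M\to0$ at $x_e$. So (8) holds for some $x$ and some $p_1\in(\sup P,\bar p)$. It persists for nearby $p_0$, and thus $\mathcal L$ is open.

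By connectedness, some $p_0$ has $\sup P=\bar p$. For this solution, $\mathbf q\le\bar{\mathbf q}$ and $x_e\le\bar x$. If $x_e=\bar N$, then (3) follows from $\sum_iq_i=x$. Otherwise, maximality and Lemma A.2(3) show that no markup has a positive limit. Then $\lim\mathbf q\ge\bar{\mathbf q}$, which again gives (3). ∎

## Appendix B. Proof of Proposition 1

A configuration with a dispatch, $(\mathbf S,\mathbf q)$, is a *stable pair* if no firm gains by deviating to a strategy in $\bigcup_K\mathcal A_K$. The utility of such a deviation does not depend on tie-breaking. Every equilibrium in $\overline{\mathcal F}$ or in $\mathcal F$ gives a stable pair. We prove the assertions for all stable pairs, and show that each is an equilibrium under every rule.

**Step 1: ties.** A *bid curve* is a non-decreasing function $\beta:(0,Q]\to[0,\hat p]$, for any $Q\ge0$. Put
$$\pi_i(s,p)=(p-C_i'(s))\,G(s+Y_i(p-)),\qquad W_i(\beta)=\int_0^Q\pi_i(s,\beta(s))\,ds .$$
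If firm $i$ bids $\beta$, its unit $s$ can be sold only when $N\ge s+Y_i(\beta(s)-)$. If its supply function is continuous at $\beta(s)$, the unit is sold whenever this inequality is strict. So its utility is at most $\int[\pi_i(s,\beta(s))]_+ds$, and it equals $W_i(\beta)$ for a strategy in $\mathcal F$.

For $0<\eta<1$, the curve $\beta_\eta(s)=(1-\eta)\beta(s)+\eta^2\hat ps/Q$ agrees almost everywhere with the bid curve of a Lipschitz strategy. As $\eta\to0$, it tends to $\beta$ from below where $\beta>0$. Where $\beta=0$, the margin is negative, so losing a tie does no harm. Hence $\liminf W_i(\beta_\eta)\ge W_i(\beta)$, and stability gives $u_i\ge W_i(\beta)$.

Apply this to $\max\{\beta,C_i'\}$, restricted to $s\le S_i^c(\hat p)$. We obtain
$$u_i\ge\int_0^Q[\pi_i(s,\beta(s))]_+\,ds\qquad\text{for every bid curve }\beta. \tag{9}$$

Let $Q_i=q_i(\bar N)$ and $x_i(s)=s+Y_i(b_i(s)-)$. Each unit $s<Q_i$ is sold with a probability $w_i(s)$ in $(0,G(x_i(s))]$, and $u_i=\int_0^{Q_i}(b_i-C_i')w_i\,ds$. Taking $\beta=b_i$ in (9), and using the left-continuity of $b_i$, gives three facts:

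- $b_i\ge C_i'$ on $(0,Q_i]$;
- $w_i=G(x_i)$ almost everywhere on the part of $(0,Q_i]$ where $b_i>C_i'$;
- the restriction of $b_i$ to $(0,Q_i]$ maximizes $W_i$.

Let $p^*=P(\bar N)$. The first fact gives $Q_i\le S_i^c(p^*)$. Either $p^*=\hat p$ or $\sum_iQ_i=\bar N$, so in both cases $p^*\ge\bar p$. It follows that $C_i'(Q_i)\le p^*$ and $S_i(0)=0$ for all $i$.

Say that firm $i$ *sells a jump* at $p\le p^*$ if $\min\{S_i(p),Q_i\}>S_i(p-)$. In that case, the second fact gives
$$q_i(X(p-)+z)\ge S_i(p-)+z\qquad\text{for small }z>0.$$
If this held for two firms, the dispatch would exceed demand. So at most one firm sells a jump at any price.

**Step 2: first variations.** For $0\le s\le Q_i$, define
$$v_i(s)=\int_s^{Q_i}\Big(C_i''(z)G(x_i(z))+\big(b_i(z)-C_i'(z)\big)g(x_i(z))\Big)dz .$$
The integrand is positive. It equals $-\partial_s\pi_i$ at $(z,b_i(z))$.

Insert $\eta$ units at price $p$ after unit $s$, leaving the other bids unchanged. The later units then move up by $\eta$. Since $\pi_i$ is locally Lipschitz in $s$, uniformly in $p$, the change in $W_i$ is $\eta(\pi_i(s,p)-v_i(s))+o(\eta)$. Similarly, deleting the units in $(s-\eta,s]$ changes $W_i$ by $\eta(v_i(s)-\pi_i(s,b_i(s)))+o(\eta)$. Therefore
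$$\pi_i(s,p)\le v_i(s)\quad\text{if }S_i(p-)\le s\le\min\{S_i(p),Q_i\}, \tag{10}$$
$$\pi_i(s,b_i(s))=v_i(s)\quad\text{if }0<s\le Q_i. \tag{11}$$

For $p<p^*$ we have $X(p)<\bar N$. Put $m_i(p)=p-C_i'(S_i(p))$ and
$$\psi_i(p)=m_i(p)G(X(p))-v_i(S_i(p)).$$
By (10), $\psi_i(p-)\le0$ for $0<p\le p^*$. By right-continuity, $\psi_i\le0$. Moreover,
$$\psi_i(p^*-)=0. \tag{12}$$
If $S_i(p^*-)=Q_i$, this follows from $C_i'(Q_i)\le p^*$. Otherwise, let $s\downarrow S_i(p^*-)$ in (11).

We need two further observations.

(a) *If $\psi_i(p)=0$, then $m_i(p)>0$.* This is clear if $S_i(p)<Q_i$. If $S_i(p)=Q_i$, then $m_i(p)=0$, and $\psi_i$ would be positive just after $p$.

(b) *If $p<p'<p^*$ and $Y_i(p-)=Y_i(p')$, then firm $i$ bids no positive quantity in $[p,p')$.* Raising such bids to $p'$ would increase $W_i$.

**Step 3: Lipschitz continuity.** Suppose that $S_i$ jumps at $p<p^*$. By Step 1, every other $S_j$ is continuous at $p$.

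If such an $S_j$ exceeded $S_j(p)$ at all higher prices, letting $s\downarrow S_j(p)$ in (11) would give $\psi_j(p)=0$. By (a),
$$\psi_j(p-)=m_j(p)\big(G(X(p-))-G(X(p))\big)>0,$$
which is impossible. So $Y_i$ is constant on some $[p,p']$, contrary to (b).

All supply functions are therefore continuous on $[0,p^*)$. By (11), $\psi_i$ vanishes on the support of $dS_i$. The chain rule gives
$$d\psi_i=G(X)\,dp-m_i\,g(X)\,dY_i. \tag{13}$$

The derivative measure of a continuous function of bounded variation vanishes on every level set. Indeed, by Banach's indicatrix theorem, the variation of such a function $\psi$ on $\{|\psi|<\epsilon\}$ is $\int_{-\epsilon}^\epsilon\#\psi^{-1}(z)\,dz$, which tends to $0$. Hence $dY_i=dp/(m_ih(X))$ on the closed set $\{\psi_i=0\}$.

By (b), the support of $dS_j$ is covered by the supports of the $dS_i$ with $i\ne j$. Thus
$$dS_j\le\sum_{i\ne j}\mathbf 1_{\{\psi_i=0\}}\frac{dp}{m_i\,h(X)} .$$
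By (a), each $S_j$ is locally Lipschitz on $[0,p^*)$.

**Step 4: the differential system.** The function $X$ does not vanish identically on $[0,p^*)$. Otherwise (12) would give $v_i(0)=p^*-C_i'(0)>0$, and every firm would sell a jump at $p^*$.

Let $p_0$ be the first point of the support of $dX$. By (b), it belongs to the supports of at least two firms. By (a), their markups are positive on their supports, and markups increase off the supports. So $M(\mathbf m(p))$ is defined on $[p_0,p^*)$. By Lemma A.1, $p-M(\mathbf m(p))$ is increasing.

For $p\in[p_0,p^*)$, the set $A(p)=\{i:\psi_i(p)=0\}$ is nonempty. If it were empty, $X$ would be constant from the last earlier point at which $A$ is nonempty up to $p$. Then (13) would make some $\psi_i$ positive.

At almost every $p$, we have $S_i'=0$ for $i\notin A(p)$, and $m_ih(X)Y_i'=1$ for $i\in A(p)$. In particular $X'>0$. With $\mu=1/(h(X)X')$, this gives
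$$\frac{S_i'}{X'}=1-\frac\mu{m_i}\ge0\quad(i\in A),\qquad \psi_i'=G(X)\Big(1-\frac{m_i}\mu\Big)\quad(i\notin A).$$
The shares $S_i'/X'$ sum to $1$, so (1) implies $\mu\le M$.

Let $J$ be a component of $\{\psi_i<0\}$ in $(p_0,p^*)$. By continuity or by (12), $\psi_i$ tends to $0$ at the right end of $J$. Hence $\psi_i'>0$ on sets of positive measure arbitrarily near that end. There $m_i<\mu\le M$, that is, $C_i'(S_i)>p-M$. Since $S_i$ is constant on $J$ and $p-M$ is increasing, $m_i<M$ throughout $J$.

Firms outside $A(p)$ therefore contribute nothing to (1). This forces $\mu=M$ almost everywhere, and so
$$S_i'=\frac{t_i}{h(X)M},\qquad Y_i'=\frac1{h(X)\max\{m_i,M\}}. \tag{14}$$
The right sides are continuous, so (14) holds throughout $[p_0,p^*)$. Taking $x=X(p)$ as the variable gives (2) on $[0,x^*)$, where $x^*=X(p^*-)$.

**Step 5: second variation.** We have
$$\partial_p\pi_i(s,p)=G(s+Y_i)\big[1-(p-C_i'(s))\,h(s+Y_i)\,Y_i'\big]=:Z_i(s,p). \tag{15}$$
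On an open price interval where $m_i>M$, we have $S_i'>0$ and $Z_i(S_i(p),p)=0$. Let $\varphi$ be a $\mathcal C^1$ function with compact support in this interval. For small $|\eta|$, the function $S_i+\eta\varphi$ is a strategy. It changes $W_i$ by
$$-\int\!\!\int_{S_i(p)}^{S_i(p)+\eta\varphi(p)}Z_i\,ds\,dp=-\frac{\eta^2}2\int\partial_sZ_i(S_i(p),p)\,\varphi(p)^2\,dp+o(\eta^2).$$
Hence $\partial_sZ_i\ge0$ on the curve, which is inequality (4). By Lemma A.2(2) and continuity, it holds at all $x<x^*$ with $q_i(x)>0$.

**Step 6: the terminal condition.** All markups have nonnegative limits at $p^*$.

Suppose that $x^*<\bar N$. By Step 1, all firms but at most one have $S_i(p^*-)=Q_i$. By (12), their markups tend to $0$. By Lemma A.2(3), so does the remaining markup. Thus $S_i(p^*-)=Q_i=S_i^c(p^*)$ for all $i$. Since $\sum_iQ_i<\bar N$, we get $p^*=\hat p=\bar p$ and $X(\hat p)=x^*=\bar x$.

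Suppose instead that $x^*=\bar N$, so that $S_i(p^*-)=Q_i$ for all $i$. Each $Q_i$ is positive, since otherwise $\psi_i=(p-C_i'(0))G(X)>0$ near $p^*$. Because $\int_0^{\bar N}h=\infty$, the ratio $h'/h$ is unbounded above near $\bar N$. By (4), all limiting markups are zero. Hence $X^c(p^*)=\bar N$, which gives $p^*=\bar p$ and $x^*=\bar x$.

This proves (3). In both cases $\mathbf S$ admits only one dispatch, so its utilities do not depend on tie-breaking. By (9) and the upper bound at the start of Step 1, $\mathbf S$ is an equilibrium under every rule. ∎

## Appendix C. Proof of Theorem 2

We also prove here the uniqueness assertion of Theorem 3(i). Two equilibria with the same lowest bid coincide, because (2) is locally Lipschitz. Suppose that $\mathbf S$ and $\tilde{\mathbf S}$ have lowest bids $p_0<\tilde p_0$.

**Case (R1).** We claim that $\tilde m_i(x)>m_i(x)$ for all $i$ and all $x<\bar x$. This holds at $0$. Suppose that $x$ is the first point of failure, with $\tilde m_i(x)=m_i(x)$.

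On $[0,x]$ we have $\tilde M\ge M$, so $\tilde P(x)>P(x)$. The equality of markups then gives $\tilde q_i>q_i$. Both dispatches sum to $x$, so $q_j>\tilde q_j\geq0$ for some $j$. By Lemma A.2(2), $\tilde m_j>m_j\ge M$. Lemma A.1(2) gives $\tilde M>M$, and hence $\tilde t_i\le t_i$. As $C_i''$ is non-increasing,
$$\tilde m_i'-m_i'=h(\tilde M-M)+C_i''(q_i)t_i-C_i''(\tilde q_i)\tilde t_i>0 .$$
This is impossible at the first zero of a positive function.

The claim implies $\tilde P-P\ge\tilde p_0-p_0$ on $[0,\bar x)$, contrary to (3).

**The other cases.** Fix $0<\delta<\tilde p_0-p_0$. We claim that
$$Y_i(p)>\tilde Y_i(p+\delta)\qquad\text{for all }i\text{ and }p_0<p<\bar p-\delta. \tag{16}$$
Since $\sum_iY_i=(n-1)X$, this would give $X(\bar p-\delta)\ge\bar x$. That contradicts Proposition 1, so it suffices to prove (16).

Just after $p_0$, the left side of (16) is positive and the right side is zero. Suppose that $p$ is the first point of failure, and that the failure occurs for firm $i$. Put
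$$\tilde p=p+\delta,\qquad y=Y_i(p)=\tilde Y_i(\tilde p),\qquad s=S_i(p),\qquad\tilde s=\tilde S_i(\tilde p).$$
As $y>0$, we have $\tilde p>\tilde p_0$. At this first contact,
$$Y_i'(p)\le\tilde Y_i'(\tilde p), \tag{17}$$
and
$$(n-1)(s-\tilde s)=\sum_j\big(Y_j(p)-\tilde Y_j(\tilde p)\big)\ge0.$$

If $s=\tilde s$, every term of the sum vanishes. Then $\mathbf S(p)=\tilde{\mathbf S}(\tilde p)$, so $\tilde{\mathbf m}=\mathbf m+\delta\mathbf 1$ and $\tilde M>M$. By (14), this contradicts (17).

So $s>\tilde s$, and $m_i(p)\ge M$ by Lemma A.2(2). Consider the positive function
$$\phi(z)=(\tilde p-C_i'(z))\,h(z+y),\qquad\tilde s\le z\le s.$$
If $\phi$ is non-increasing, then (14) gives
$$\frac1{Y_i'(p)}=m_i(p)\,h(s+y)<\phi(s)\le\phi(\tilde s)\le\frac1{\tilde Y_i'(\tilde p)},$$
contrary to (17). It remains to show that, for $z\in(\tilde s,s)$ and $x=z+y$,
$$\frac{h'(x)}{h(x)}\le\frac{C_i''(z)}{\tilde p-C_i'(z)}. \tag{18}$$

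*Under (R2).* All markups are equal at demand $0$, so $\tilde q_i'(0)=1/n$ and $\tilde q_i(x)>0$. Since $x>\tilde X(\tilde p)$, we have $\tilde P(x)>\tilde p$. The rivals of $i$ then supply at least $y$ in $\tilde{\mathbf S}$, so $\tilde q_i(x)\le z$. By (4) and the monotonicity of $C_i'$ and $C_i''$,
$$\frac{h'(x)}{h(x)}\le\frac{C_i''(\tilde q_i(x))}{\tilde P(x)-C_i'(\tilde q_i(x))}\le\frac{C_i''(z)}{\tilde p-C_i'(z)}.$$

*If $[h'/h]_+$ is non-decreasing.* Since $\tilde s<z<\bar q_i$, there is $x'<\bar x$ with $\tilde q_i(x')=z$. It satisfies $\tilde P(x')>\tilde p$ and $x'\ge z+y$. By (4),
$$\frac{h'(x)}{h(x)}\le\Big[\frac{h'(x')}{h(x')}\Big]_+\le\frac{C_i''(z)}{\tilde P(x')-C_i'(z)}\le\frac{C_i''(z)}{\tilde p-C_i'(z)}.$$

*Under (5).* Here (18) follows from $\tilde p<\bar p$ and $y\le\bar x-\bar q_i$. ∎

## Appendix D. Proof of Theorem 3

**(i)** Uniqueness was proved in Appendix C. For existence, take a solution from Lemma A.3. Set $S_i=0$ on $[0,p_0]$ and $S_i=q_i\circ P^{-1}$ on $[p_0,\bar p)$. If $\bar p=\hat p$, set $S_i(\hat p)=\bar q_i$. Otherwise $\bar x=\bar N$, and we set $S_i=\bar N$ on $[\bar p,\hat p]$. These extra units are offered below cost but are never sold.

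Then $u_i=\int_0^{\bar q_i}\pi_i(s,b_i(s))\,ds$, with a positive integrand. We have $\pi_i(s,p)\le0$ if $p>\bar p$ or $s\ge\bar q_i$. By the upper bound in Step 1 of Appendix B, it suffices to show that $b_i(s)$ maximizes $\pi_i(s,\cdot)$ on $[0,\bar p]$ for every $s\in(0,\bar q_i)$.

For $p<p_0$, we have $Z_i\geq0$ because $Y_i'=0$. For $p_0<p<\bar p$, put $\phi_p(s)=(p-C_i'(s))h(s+Y_i(p))$. By (5), $[\phi_p]_+$ is non-increasing on $[0,\bar q_i)$. By (14) and Lemma A.2(2),
$$\phi_p(S_i(p))\,Y_i'(p)\le1,$$
with equality if $S_i(p)>0$. So (15) gives $Z_i(s,p)\ge0$ for $p<b_i(s)$ and $Z_i(s,p)\le0$ for $p>b_i(s)$, as required.

**(ii)** Since $h'/h=h+g'/g\le\Lambda$, condition (6) implies (5).

Consider a *random stable pair*. By this we mean a random pair $(\mathbf S,\mathbf q)$, independent of $N$, such that $S_1,\dots,S_n$ are independent and no firm gains in expectation from a Lipschitz deviation. Every mixed equilibrium gives such a pair. We show that it almost surely equals the equilibrium in (i).

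Put $H_i(s,p)=\mathbb E\,G(s+Y_i(p-))$ and $\Pi_i(s,p)=(p-C_i'(s))H_i(s,p)$. The proof of (9) gives
$$\mathbb Eu_i\ge\int[\Pi_i(s,\beta(s))]_+\,ds\qquad\text{for every bid curve }\beta.$$
Apply this to each realization of $b_i$ and average, using independence. As in Step 1 of Appendix B, almost surely no unit is sold below cost. Thus $Q_i\le\bar q_i$ and $\sum_iQ_i<\bar N$, so $S_i(\hat p)=Q_i\le\bar q_i$. The same averaging shows that $b_i$ almost surely maximizes $\int\Pi_i(s,\beta(s))\,ds$, with value $\mathbb Eu_i$.

We now use a monotone selection argument, as in Milgrom and Shannon (1994). For $s<\bar q_i$, the function $\Pi_i(s,\cdot)$ attains a positive maximum, because it is positive at $\hat p$ and upper semicontinuous on $[C_i'(s),\hat p]$.

Let $s<s'<\bar q_i$ have maximizers $p'$ and $p$, respectively, and suppose that $p<p'$. Define
$$D(z)=\mathbb E\int_{Y_i(p-)}^{Y_i(p'-)}g(z+y)\,dy,\qquad R(z)=\frac{(p-C_i'(z))D(z)}{H_i(z,p')}.$$
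Then
$$\Pi_i(z,p')-\Pi_i(z,p)=H_i(z,p')\,\big(p'-p-R(z)\big),$$
and so $R(s)\le p'-p\le R(s')$. In particular $R(s')>0$, which implies $R>0$ on $[s,s']$. But (6) gives
$$(\log R)'(z)\le-\frac{C_i''(z)}{p-C_i'(z)}+\Lambda<0,$$
a contradiction.

Every selection of maximizers is therefore non-decreasing, and the maximizer is unique for all but countably many $s$. Almost surely, $b_i$ is defined on all of $(0,\bar q_i]$ and equals this maximizer almost everywhere. So $\mathbf S$ is deterministic.

Finally, $u_i\le W_i(b_i)$ for almost every realized dispatch, with equality in expectation. Hence almost every realization is a stable pair, and (i) applies. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 5

**Compactness.** Truncating Lipschitz supply functions at $\bar N$ changes neither the outcome nor the utility of any Lipschitz deviation. Let $\mathcal X$ be the set of pairs $(\mathbf S,\mathbf q)$ with all $S_i\le\bar N$. Give it the topology of weak convergence of the measures $dS_i$ on $[0,\hat p]$ and uniform convergence of $\mathbf q$.

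A limit of dispatches is a dispatch. Indeed, the following conditions pass to the limit: monotonicity, the formula for $\sum_iq_i$, the bounds $0\le\mathbf q\le\mathbf S(\hat p)$, and the fact that $\mathbf q(x)$ and $\mathbf S(p)$ are ordered for every continuity point $p$. Together they imply the defining inequalities. By the theorems of Helly and Arzelà–Ascoli, $\mathcal X$ is compact and metrizable.

Utilities are continuous on $\mathcal X$, since bid curves converge almost everywhere. The utility $W_i(\beta)$ of a fixed Lipschitz deviation is also continuous. This is because $\beta$ is strictly increasing, so it meets a jump of the limiting $Y_i$ for only countably many units.

**Proof of Theorem 4(i).** Every limit point in $\mathcal X$ of a truncated asymptotic equilibrium is a stable pair. By Appendix B, it is an equilibrium.

Conversely, let $\mathbf S$ be an equilibrium. Choose $S_i^K\in\mathcal A_K$ converging uniformly to $S_i$ on $[0,\bar p)$, with slope $K$ above $\bar p$. The dispatch and the utilities converge to those of $\mathbf S$.

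Fix $\eta>0$. For large $K$, no unit bid above $\bar p+\eta$ can be sold. Since $G$ is Lipschitz, uniformly in $s$ and $p$ we have
$$\pi_i^K(s,p)\le[\pi_i(s,\min\{p,\bar p\})]_++\eta+o(1).$$
Only units $s\le\bar N$ can be sold. By (9), every deviation earns at most $u_i+\bar N\eta+o(1)$. As $\eta$ is arbitrary, $(\mathbf S^K)$ is an asymptotic equilibrium.

**Proof of Theorem 4(ii).** By uniqueness, all limit points have the same dispatch and utilities, and the same supply functions on $[0,\bar p)$. These functions are continuous and less than $\bar N$. So the truncation is immaterial, and monotonicity makes the convergence locally uniform.

**Proof of Theorem 4(iii).** A game with compact metric strategy spaces and continuous utilities has a mixed equilibrium (Glicksberg, 1952). This applies to $\mathcal A_K$ with the uniform norm.

Every weak limit point of the induced laws on $\mathcal X$ is the law of a random stable pair. By Appendix D, it is concentrated on the unique equilibrium. This gives convergence in probability in $\mathcal X$. The limiting supply functions are continuous and less than $\bar N$ on all of $[0,\hat p]$, so the convergence holds in the uniform norm. ∎

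**Proof of Corollary 5.** By (2), $(GP)'=-gr$. Integrating and using (3) gives the equality in (7). By Lemma A.2(2), $q_i\le S_i^c(r)$, so $r\ge p^c$. The last inequality holds because $p^c$ is strictly increasing on $(0,\bar x)$.

Suppose that the dispatch is efficient. Then every producing firm has the largest markup. If firm $j$ started producing at some $x_j>0$, continuity would give $m_j(x_j)=M(x_j)$. All the $t_i$ would then vanish at $x_j$, contrary to (1). So all firms produce at every $x>0$, with equal markups. Hence $q_i=x/n$, and the marginal costs coincide on $[0,\bar x/n]$.

Conversely, if the marginal costs coincide there, uniqueness for the initial value problem (2) gives $q_i=x/n$, which is efficient. ∎
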